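# ON THE WORST-CASE NONLINEARITY OF LOW DIMENSIONAL PROJECTIONS FROM LOG-CONCAVE DATA

Claude

*Autonomous unpublished manuscript*

Hall and Li showed, under regularity conditions, that a high dimensional vector has an almost linear regression on most of its low dimensional projections. We ask how large their measure of nonlinearity can be when an adversary chooses the projection. Let $\mathbf{x}$ have mean zero, identity covariance and a log-concave density on $R^p$. We show that for every matrix $B$ with $k<p$ orthonormal columns,
$$E\big(\|E(\mathbf{x}|B'\mathbf{x})\|^2-\|B'\mathbf{x}\|^2\big)\le Ck,$$
where $C$ is an absolute constant. The same bound holds for the expected Stein loss of the conditional covariance matrix on the orthogonal complement of $B$. The order $k$ is attained whenever $k\le p/2$. Under Hall and Li's conditions alone, a single projection can have nonlinearity of order $p$.

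The two measures add up to an expected log-determinant, and we prove that conditioning on one more direction changes it by a bounded amount. The argument allows each direction to depend on earlier observations. Consequently, for a log-concave law with any covariance, no reconstruction from $k$ adaptive linear measurements has smaller mean squared error than linear reconstruction from a constant multiple of $k$ principal components. For standardized mixtures of $M$ log-concave laws, the nonlinearity is at most of order $Mk$.

*Key words and phrases.* Projections, linearity condition, log-concave density, sliced inverse regression, principal components, adaptive measurements.

**1. Introduction and summary of main results.** Many methods of dimension reduction require the predictor to have a linear regression on the few projections that drive the response. These projections are unknown, so the requirement is hard to check. Let $\mathbf{x}$ be a $p$-dimensional random vector with

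$$(1.1)\qquad E\mathbf{x}=0,\qquad \operatorname{cov}\mathbf{x}=I,$$

and let $B=(\beta_1,\dots,\beta_k)$, $1\le k<p$, have orthonormal columns. Hall and Li (1993) measure the failure of linearity by

$$(1.2)\qquad \|E(\mathbf{x}|B'\mathbf{x}=\mathbf{t})\|^2-\|\mathbf{t}\|^2 .$$

For fixed $k$ and $\mathbf{t}$, and under regularity conditions, they show that (1.2) tends to zero in probability as $p\to\infty$ when $B$ is uniformly distributed. Their application to regression supposes that Nature draws $B$ at random, and the minimax game is explicitly set aside. This paper takes up that game. How much nonlinearity can Nature produce by choosing $B$ as badly as possible?

Complete $B$ to an orthogonal matrix $(B,B_\perp)$ and write
$$\mathbf{u}=B'\mathbf{x},\qquad \mathbf{w}=B_\perp'\mathbf{x},\qquad m(\mathbf{u})=E(\mathbf{w}|\mathbf{u}),\qquad \Sigma(\mathbf{u})=\operatorname{cov}(\mathbf{w}|\mathbf{u}).$$
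Then (1.2) equals $\|m(\mathbf{t})\|^2$. We keep $B$ fixed and average over the value of the projection:

$$(1.3)\qquad \mathbf{N}(B)=E\|m(\mathbf{u})\|^2 .$$

To measure heteroscedasticity we use Stein's loss,

$$(1.4)\qquad \mathbf{H}(B)=E\Psi(\Sigma(\mathbf{u})),\qquad \Psi(A)=\operatorname{trace}(A-I)-\log\det A .$$

Here $\Psi(A)$ is the sum of $\psi(\lambda)=\lambda-1-\log\lambda\ge0$ over the eigenvalues of $A$.

Trivially $\mathbf{N}(B)\le p-k$. Hall and Li's conditions do not improve the order of this bound, even for $k=1$ and even if a Poincaré inequality is added (Example 4.3). Log-concavity does. Our main result, Theorem 3.2, is that if $\mathbf{x}$ satisfies (1.1) and has a log-concave density, then

$$(1.5)\qquad \mathbf{N}(B)+\mathbf{H}(B)\le C_0k\qquad\text{for every }B,$$

where $C_0$ depends on neither $p$ nor the density. Both terms can be of order $k$ when $k\le p/2$. For the uniform distribution on a convex body, (1.5) concerns any family of parallel sections of codimension $k$. Their centroids lie within root mean square distance $(C_0k)^{1/2}$ of the orthogonal $k$-plane, however large $p$ is.

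Earlier extensions of Hall and Li's theorem concern typical projections, as do the normal approximations of Diaconis and Freedman (1984) and Klartag (2007). Leeb (2013) treats the conditional variance. Steinberger and Leeb (2018) obtain error bounds for $k=o(\log p)$, and note in their Remark 2.3 that their method does not cover a fixed $B$ together with a fixed distribution.

For a fixed $B$ there are two natural approaches. One is to study $(B'\mathbf{x},b'\mathbf{x})$ in $k+1$ dimensions and bound (1.2) pointwise, in the tradition of Hensley (1980). But at $\mathbf{t}=0$ the quantity (1.2) can be of order $k^2$ (Example 4.2). The other is to compare entropies through the slicing theorem of Klartag and Lehec (2025). This bounds the left side of (1.5) by a multiple of $p$. We know of no earlier bound of order $k$.

Our strategy is to condition on one direction at a time. Tracking $\mathbf{N}$ alone is awkward, because the size of each increment depends on the largest eigenvalue of the current conditional covariance. The sum $\mathbf{N}+\mathbf{H}$ is an expected log-determinant, and its increments can be bounded in an affinely invariant way. The idea of following a potential through successive conditionings is borrowed from correlation rounding [Raghavendra and Tan (2012)] and stochastic localization [Eldan (2013)]. The one deep input is the recent dimension-free variance bound for quadratic forms in a log-concave vector [Letwin (2026)], stated as (A.4) below.

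1.1. *Impact on data analysis.* In this subsection $\mathbf{x}$ is log-concave and satisfies (1.1).

The first consequence is that, for every $B$, nonlinearity is essentially confined to $O(k)$ directions. The matrix $\operatorname{cov}m(\mathbf{u})$ has trace at most $C_0k$. So, given $\eta>0$, we may remove at most $C_0k/\eta$ dimensions from the orthogonal complement of $B$, and every unit vector $b$ in what remains satisfies
$$E\{E(b'\mathbf{x}|B'\mathbf{x})^2\}\le\eta .$$
If instead $b$ is drawn uniformly from the unit sphere of that complement, the left side has mean at most $C_0k/(p-k)$. Hall and Li choose $B$ at random and let $b$ be the worst direction. We see that the two roles can be exchanged, and that $k=o(p)$ is then enough. Similarly, for $0<\eta\le1$, the expected number of eigenvalues of $\Sigma(\mathbf{u})$ outside $[1-\eta,1+\eta]$ is at most $4C_0k/\eta^2$.

Next consider sliced inverse regression [Li (1991)] under the model $y=g(B'\mathbf{x},\varepsilon)$, with $\varepsilon$ independent of $\mathbf{x}$. Since $E(\mathbf{x}|y)=E\{E(\mathbf{x}|B'\mathbf{x})|y\}$, we get
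$$\operatorname{trace}\operatorname{cov}E(\mathbf{x}|y)\le(1+C_0)k .$$
Without the linearity condition, the leading eigenvectors need not lie in the span of $B$. However, at most $(1+C_0)k/\eta$ eigenvalues can exceed $\eta$, whatever the link function and the number of predictors.

Finally, suppose that $\mathbf{x}$ is to be reconstructed from $k$ linear measurements. For normal laws, principal components are optimal even among adaptive designs and nonlinear reconstructions; see Wasilkowski and Woźniakowski (1984). Gribonval, Cevher and Davies (2012) showed that independent Laplace coordinates are poorly suited to compressed sensing with random matrices. Section 5 shows that for every log-concave law, with any covariance, adaptivity and nonlinearity together can save at most a constant factor in the number of measurements.

**2. General strategy.** From now until Section 4, $\mathbf{x}$ has a log-concave density $f_p$. Conditional laws given linear functionals are the normalized restrictions of $f_p$ to affine subspaces. Almost surely they are log-concave, with nonsingular covariance on the subspace. The symbols $c,C,C_0,C_1$ denote positive absolute constants, of which $c$ and $C$ may change from line to line. We write $\|A\|$ for the operator norm and $\|A\|_F$ for the Frobenius norm.

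2.1. *The log-determinant.* The two measures combine as follows.

LEMMA 2.1. *Under* (1.1),

$$(2.1)\qquad \mathbf{N}(B)+\mathbf{H}(B)=-E\log\det\Sigma(\mathbf{u}).$$

PROOF. The decomposition $I=E\Sigma(\mathbf{u})+\operatorname{cov}m(\mathbf{u})$ gives $E\operatorname{trace}(\Sigma(\mathbf{u})-I)=-\mathbf{N}(B)$. Substitute this in (1.4). □

For a log-concave pair $(u,\mathbf{w})$ with $u$ scalar, not necessarily standardized, define the *deficit*

$$(2.2)\qquad \delta=\log\det\operatorname{cov}(u,\mathbf{w})-\log\operatorname{var}u-\log\det\operatorname{cov}(\mathbf{w}|u).$$

It is a random variable, being a function of $u$. It is unchanged if we rescale $u$, subtract an affine function of $u$ from $\mathbf{w}$, or apply a nonsingular matrix to $\mathbf{w}$. These operations, with centering, bring the pair to the form (1.1). In that form $\delta=-\log\det\Sigma(u)$.

2.2. *One direction at a time.* Put $u_j=\beta_j'\mathbf{x}$. Let $\mu_j$ and $\Sigma_j$ be the conditional mean and covariance of $\mathbf{x}$ given $u_1,\dots,u_j$. We regard $\Sigma_j$ as an operator on the orthogonal complement of $\beta_1,\dots,\beta_j$. Under (1.1), $\mu_0=0$ and $\Sigma_0=I$. Set
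$$v_j=\beta_j'\Sigma_{j-1}\beta_j,\qquad \delta_j=\log\det\Sigma_{j-1}-\log v_j-\log\det\Sigma_j .$$
Thus $\delta_j$ is the deficit for conditioning on $u_j$, computed under the conditional law given $u_1,\dots,u_{j-1}$.

LEMMA 2.2. *Assume* (1.1), *and suppose that the $\delta_j$ are integrable. Then for every $a>0$,*

$$(2.3)\qquad E\|\mu_k\|^2+E\Psi(\Sigma_k)\le\sum_{j=1}^kE\delta_j+a^{-1}\sum_{j=1}^kEv_j+k\log a .$$

PROOF. The sum of the deficits telescopes:

$$(2.4)\qquad \sum_{j=1}^k\delta_j=-\log\det\Sigma_k-\sum_{j=1}^k\log v_j .$$

We have $-\log\det\Sigma_k=\Psi(\Sigma_k)+p-k-\operatorname{trace}\Sigma_k$ and $\log v\le v/a+\log a-1$. Hence
$$\Psi(\Sigma_k)+p-\operatorname{trace}\Sigma_k\le\sum_j\delta_j+a^{-1}\sum_jv_j+k\log a .$$
Take expectations, using $\Psi\ge0$ and $E\operatorname{trace}\Sigma_k=p-E\|\mu_k\|^2$. □

It remains to bound one expected deficit by a constant that is free of the dimension.

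**3. Bounds for log-concave densities.**

3.1. *A single direction.* Let $k=1$ and assume (1.1). Write $f$ and $F$ for the density and distribution function of $u$, and $P_t$ for the law of $\mathbf{w}$ given $u=t$. Define
$$\alpha(t)=\min\{F(t),1-F(t)\},\qquad L(t)=\log\{8/\alpha(t)\}.$$
We consider only $t$ with $\alpha(t)>0$. Since $2\alpha(u)$ is uniform on $(0,1)$, each moment of $L(u)$ is an absolute constant.

The event $u=t$ has probability zero, so concentration under the law of $\mathbf{w}$ does not automatically pass to $P_t$. For convex sets it does, and the next lemma transfers information in both directions. The two lemmas of this subsection are proved in Appendix B.

LEMMA 3.1. *Let $K$ and $K'$ be nonempty closed convex subsets of $R^{p-1}$.*

(i) *If $P(\mathbf{w}\notin K)<\alpha(t)/4$, then $P_t(K)\ge1/4$.*

(ii) *We have*
$$P\{\mathbf{w}\in\tfrac12(K+K')\}\ge\tfrac12\,P(\mathbf{w}\in K')\,\{f(t)P_t(K)\}^{1/2}.$$

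Applied to slabs and ellipsoids, this gives the following bounds.

LEMMA 3.2. *With $L=L(t)$,*

$$(3.1)\qquad \|m(t)\|\le CL,\qquad ce^{-2L}I\le\Sigma(t)\le CL^2I,$$

$$(3.2)\qquad \|\Sigma(t)-I\|_F\le CL^2 .$$

The bounds (3.1) are two-dimensional facts of a classical kind. The essential one is (3.2), which controls the sum of the squared deviations of all $p-1$ eigenvalues.

THEOREM 3.1. *For any pair $(u,\mathbf{w})$ with a log-concave density on $R\times R^{p-1}$,*
$$E\delta\le C_0\qquad\text{and}\qquad E|\delta|\le C_0+2p .$$

PROOF. By invariance we may assume (1.1). For $\lambda\ge1/2$ we have $\psi(\lambda)\le(\lambda-1)^2$. For $\lambda<1/2$ we have
$$\psi(\lambda)\le\log(1/\lambda)\le4(\lambda-1)^2\log(1/\lambda).$$
Lemma 3.2 therefore gives
$$\Psi(\Sigma(t))\le CL(t)\,\|\Sigma(t)-I\|_F^2\le CL(t)^5 .$$
By Lemma 2.1,
$$E\delta=E\|m(u)\|^2+E\Psi(\Sigma(u))\le CEL(u)^2+CEL(u)^5 .$$
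Call the right side $C_0$. The second assertion follows from $|\delta|\le\Psi(\Sigma(u))+\operatorname{trace}\Sigma(u)+p$. □

3.2. *Several directions.* We can now prove (1.5).

THEOREM 3.2. *Suppose that $\mathbf{x}$ has a log-concave density and satisfies* (1.1). *Then for every $1\le k<p$ and every $p\times k$ matrix $B$ with orthonormal columns,*
$$\mathbf{N}(B)+\mathbf{H}(B)=-E\log\det\Sigma(\mathbf{u})\le C_0k .$$

PROOF. Apply Theorem 3.1 to the conditional law of $\mathbf{x}$ given $u_1,\dots,u_{j-1}$. It shows that $\delta_j$ is integrable and that $E\delta_j\le C_0$. Also $Ev_j\le\operatorname{var}u_j=1$. Taking $a=1$ in (2.3), we obtain
$$E\|\mu_k\|^2+E\Psi(\Sigma_k)\le C_0k+k .$$
The left side equals $k+\mathbf{N}(B)+\mathbf{H}(B)$. □

**4. Discussion.** We examine the sharpness of Theorem 3.2 and the role of its hypothesis. We have not tried to find the best value of $C_0$.

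4.1. *The order $k$.* Independent coordinates already attain it.

EXAMPLE 4.1. Let $\xi_1,\xi_2$ be independent standard exponential variables, and put
$$u=(\xi_1-\xi_2)/\sqrt2,\qquad w=(\xi_1+\xi_2-2)/\sqrt2 .$$
Then $w=|u|+\sqrt2\min(\xi_1,\xi_2)-\sqrt2$, and the minimum is independent of $u$. Hence $E(w|u)=|u|-1/\sqrt2$ and $\operatorname{var}(w|u)=1/2$.

Take $r=\min(k,p-k)$ independent copies of this pair. Fill the remaining coordinates of $\mathbf{u}$ or $\mathbf{w}$ with independent standard normal variables. This gives
$$\mathbf{N}(B)=r/2,\qquad \mathbf{H}(B)=r(\log2-1/2).$$
Together with Theorem 3.2 and the bound $\mathbf{N}(B)\le p-k$, this shows that the largest value of $\mathbf{N}(B)$ over standardized log-concave densities is of exact order $\min(k,p-k)$.

The average over $\mathbf{t}$ in (1.3) cannot be replaced by evaluation at a fixed point, even the center.

EXAMPLE 4.2. Let $p=k+1$ and $\mathbf{x}=(\xi_0-1,\dots,\xi_k-1)'$, where the $\xi_i$ are independent standard exponentials. Let the columns of $B$ span the vectors $e_i+e_0/k$, $1\le i\le k$. The condition $B'\mathbf{x}=0$ reads $\xi_i+\xi_0/k=1+1/k$ for each $i$. On this line $\sum_{i=0}^k\xi_i=k+1$, so the density is constant and $\xi_0$ is conditionally uniform on $[0,k+1]$. Thus (1.2) is at least $(k-1)^2/4$ at $\mathbf{t}=0$.

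4.2. *Log-concavity.* Standardized log-concave laws are now known to satisfy the Poincaré inequality
$$\operatorname{var}g(\mathbf{x})\le CE\|\nabla g(\mathbf{x})\|^2$$
[Bizeul, Klartag and Lehec (2026)]. That inequality alone does not imply (1.5).

EXAMPLE 4.3. Let $\mathbf{z}$ be standard normal in $R^p$, and let $\Phi$ be the standard normal distribution function. Fix an integer $l$. Let $s_j=s_j(z_1)\in\{-1,1\}$ encode binary digit number $l+j$ of the uniform variable $2\Phi(|z_1|)-1$. With probability $1/2$ each, independently of $\mathbf{z}$, let
$$\mathbf{x}=\mathbf{z}\qquad\text{or}\qquad\mathbf{x}=(z_1,s_2|z_2|,\dots,s_p|z_p|)'.$$
The $s_j$ are independent random signs and are even functions of $z_1$, so (1.1) holds. We have $E(x_j|x_1)=s_j(x_1)/\sqrt{2\pi}$ for $j\ge2$. Hence
$$\mathbf{N}(e_1)=(p-1)/(2\pi).$$

Yet $\|\mathbf{x}\|^2$ is exactly $\chi_p^2$, and the density $h_l$ of $\mathbf{x}$ relative to the standard normal law lies between $1/2$ and $2^p$. So Hall and Li's conditions (3.21) and (3.28) hold, and their (3.29) follows from their Remark 4.2.

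For fixed $p$, the functions $h_l$ converge to $1$ in the weak-star topology of $L^\infty$ as $l\to\infty$. The functions $g$ with $Eg(\mathbf{z})=0$ and $E\|\nabla g(\mathbf{z})\|^2\le1$ form a compact subset of the unit ball of Gaussian $L^2$. Therefore $Eg^2(\mathbf{z})h_l(\mathbf{z})\le1+o(1)$ uniformly over them. Since $h_l\ge1/2$, the Poincaré constant of $\mathbf{x}$ is at most $3$ once $l$ is large.

REMARK 4.1. Theorem 3.1 implies the entropy form of the slicing theorem, which indicates why a deep input such as (A.4) is needed. Take $k=p-1$ in (2.4) and write $v_p=\Sigma_{p-1}$. Then $\sum_{j\le p}E\log v_j\ge-C_0p$. By (A.1), a log-concave law on the line with variance $v$ has entropy at least $\frac12\log v$. The chain rule shows that $\mathbf{x}$ has entropy at least $-C_0p/2$.

**5. Extension.** We now let each $\beta_j$ be a measurable function of $u_1,\dots,u_{j-1}$, and call $u_1,\dots,u_k$ *adaptive measurements*.

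Suppose first that the directions are orthonormal. Given the past, $\beta_j$ is fixed. By induction, the conditional law of $\mathbf{x}$ is still the normalized restriction of $f_p$ to an affine subspace. The notation of subsection 2.2 and the proof of Lemma 2.2 are unchanged. What is lost is the bound $Ev_j\le1$, since the observer may aim at a direction whose conditional variance has become large.

THEOREM 5.1. *Suppose that $\mathbf{x}$ has a log-concave density and satisfies* (1.1). *For any $k<p$ adaptive measurements with orthonormal directions,*
$$E\|\mu_k\|^2+E\Psi(\Sigma_k)\le2(C_0+\log2)k .$$

PROOF. Theorem 3.1 again shows that $\delta_j$ is integrable with $E\delta_j\le C_0$. The $\mu_j$ form a martingale, and
$$\beta_j'(\mu_j-\mu_{j-1})=u_j-E(u_j|u_1,\dots,u_{j-1}).$$
Therefore
$$\sum_jEv_j\le\sum_jE\|\mu_j-\mu_{j-1}\|^2=E\|\mu_k\|^2 .$$
Taking $a=2$ in (2.3) gives $\frac12E\|\mu_k\|^2+E\Psi(\Sigma_k)\le(C_0+\log2)k$. □

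Let $\kappa$ be an integer with $\kappa\ge2(C_0+\log2)$. The bound $E\|\mu_k\|^2\le\kappa k$ holds for arbitrary adaptive directions. Indeed, we can orthonormalize them as they arrive, and replace a redundant direction by a new orthogonal one. This can only increase the information available. For $k\ge p$ the bound is trivial.

In the two corollaries, a *log-concave law* is one with a log-concave density on its affine hull. Point masses are included.

COROLLARY 5.1. *Let $\mathbf{x}$ have a log-concave law whose covariance $\Gamma$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_p$. Let $R_k$ be the infimum of $E\|\mathbf{x}-\hat{\mathbf{x}}\|^2$ over all choices of $k$ adaptive linear measurements and all measurable functions $\hat{\mathbf{x}}$ of them. Then*

$$(5.1)\qquad \sum_{i>\kappa k}\lambda_i\le R_k\le\sum_{i>k}\lambda_i .$$

PROOF. Principal components give the upper bound. For the lower bound, center $\mathbf{x}$ and restrict to its affine hull. Write $\mathbf{x}=\Gamma^{1/2}\tilde{\mathbf{x}}$, where $\tilde{\mathbf{x}}$ satisfies (1.1). Linear measurements of $\mathbf{x}$ are linear measurements of $\tilde{\mathbf{x}}$. Hence $\Lambda=\operatorname{cov}E(\tilde{\mathbf{x}}|u_1,\dots,u_k)$ satisfies
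$$0\le\Lambda\le I,\qquad\operatorname{trace}\Lambda\le\kappa k .$$
In an eigenbasis of $\Gamma$, the diagonal entries of $\Lambda$ lie in $[0,1]$ and sum to at most $\kappa k$. It follows that

$$(5.2)\qquad \operatorname{trace}\operatorname{cov}E(\mathbf{x}|u_1,\dots,u_k)=\operatorname{trace}(\Gamma\Lambda)\le\sum_{i\le\kappa k}\lambda_i .$$

The conditional mean is the best reconstruction, and its error is $\operatorname{trace}\Gamma$ minus the left side of (5.2). □

Data with clusters are seldom log-concave, but the bound extends to mixtures.

COROLLARY 5.2. *Let $\mathbf{x}$ satisfy* (1.1) *and be a mixture of $M$ log-concave laws. For any $k$ adaptive linear measurements,*
$$E\|E(\mathbf{x}|u_1,\dots,u_k)\|^2\le M-1+\kappa Mk .$$

PROOF. Let the components have weights $\pi_i$, means $\theta_i$ and covariances $\Gamma_i$. Revealing the component label can only increase the left side. By (5.2), the left side is therefore at most
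$$\sum_i\pi_i\|\theta_i\|^2+\kappa k\sum_i\pi_i\|\Gamma_i\| .$$
Now $\sum_i\pi_i\theta_i\theta_i'+\sum_i\pi_i\Gamma_i=I$. The first of these matrices has rank at most $M-1$, so its trace is at most $M-1$. Also $\pi_i\|\Gamma_i\|\le1$ for each $i$. □

The order $Mk$ cannot be improved in general. For $M\ge3$, split the $Mk$ vertices of a simplex in $R^{Mk-1}$ into $M$ groups of size $k$. Mix the uniform laws on the corresponding faces and standardize. A generic $B'$ maps these faces injectively into distinct hyperplanes of $R^k$. Then $B'\mathbf{x}$ determines $\mathbf{x}$ almost surely, and $\mathbf{N}(B)=(M-1)k-1$.

## APPENDIX A

**Results used.** Marginals of log-concave functions are log-concave. The Prékopa–Leindler inequality states that if $g((z+z')/2)\ge\{g_1(z)g_2(z')\}^{1/2}$ for all $z,z'$, where $g,g_1,g_2$ are nonnegative and measurable, then $\int g\ge(\int g_1\int g_2)^{1/2}$ [Prékopa (1973)].

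A log-concave density $g$ on the line with standard deviation $s$ satisfies

$$(\mathrm{A}.1)\qquad (\sqrt{12}\,s)^{-1}\le\sup g\le s^{-1}.$$

The lower bound holds for every density. The upper bound is in Lovász and Vempala (2007), as is the fact that a standardized log-concave density on $R^2$ is bounded by an absolute constant.

For $f$ and $F$ as in subsection 3.1, the function $f\circ F^{-1}$ is concave on $(0,1)$ [Bobkov (1996)]. It is nonnegative, so with (A.1) we get

$$(\mathrm{A}.2)\qquad \alpha(t)/\sqrt{12}\le f(t)\le1 .$$

If $q$ is a polynomial of degree $d\le2$ in a log-concave vector, then $(E|q|^r)^{1/r}\le Cr^d(Eq^2)^{1/2}$ for $r\ge2$ [Carbery and Wright (2001)]. By Markov's inequality, there is a constant $C_1$ such that

$$(\mathrm{A}.3)\qquad P\{|q|>C_1r^d\}\le e^{-r}\qquad\text{if }r\ge2\text{ and }Eq^2\le8 .$$

Finally, every centered log-concave vector $\mathbf{y}$ satisfies

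$$(\mathrm{A}.4)\qquad \operatorname{var}\|\mathbf{y}\|^2\le8\,\|\operatorname{cov}\mathbf{y}\|_F^2 .$$

This is proved in Letwin (2026). Bizeul, Klartag and Lehec (2026, Section 1) also credit it to Bizeul, and describe its origin in work of Chen and Klartag. Their Theorem 1.1 implies it with another absolute constant, which would serve equally well here.

## APPENDIX B

**Proofs for subsection 3.1.**

PROOF OF LEMMA 3.1. For a convex set $K$, put
$$G_K(s)=\int_Kf_p(s,\mathbf{w})\,d\mathbf{w}=f(s)P_s(K).$$
This is a log-concave function of $s$.

For (i), consider the two intervals
$$J_1=\{s:F(t)/2<F(s)<F(t)\},\qquad J_2=\{s:F(t)<F(s)<(1+F(t))/2\}.$$
Each has probability at least $\alpha(t)/2$ under the law of $u$. Since $f\circ F^{-1}$ is concave and nonnegative, $f(s)\ge f(t)/2$ on both.

If $P_s(K)<1/2$ throughout one of them, then $P(\mathbf{w}\notin K)\ge\alpha(t)/4$, contrary to the assumption. So there are points $s_1<t<s_2$ with $G_K(s_i)\ge f(t)/4$. Log-concavity gives
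$$G_K(t)\ge\min\{G_K(s_1),G_K(s_2)\}\ge f(t)/4 ,$$
which proves (i).

For (ii), the log-concavity of $f_p$ and the Prékopa–Leindler inequality give, for every $s$,
$$G_{(K+K')/2}\Big(\frac{t+s}2\Big)\ge\{G_K(t)G_{K'}(s)\}^{1/2}\ge G_K(t)^{1/2}\,G_{K'}(s).$$
The last step uses $G_{K'}\le f\le1$. Integrate over $s$. The left side integrates to $2P\{\mathbf{w}\in\frac12(K+K')\}$, and $G_{K'}$ integrates to $P(\mathbf{w}\in K')$. □

PROOF OF LEMMA 3.2. Fix $t$, and write $m,\Sigma,\alpha,L$ for their values at $t$. Note that $L>2$ and $e^{-L}=\alpha/8$.

*Linear functions.* Let $b$ be a unit vector, and let $s$ be the standard deviation of $b'\mathbf{w}$ under $P_t$. By (A.3) and Lemma 3.1(i),
$$P_t\{|b'\mathbf{w}|\le C_1L\}\ge1/4 .$$
The conditional density of $b'\mathbf{w}$ thus has supremum at least $1/(8C_1L)$, and (A.1) gives $s\le8C_1L$. By Chebyshev's inequality, the event $|b'\mathbf{w}-b'm|\le3s$ has $P_t$-probability at least $8/9$. The two events must intersect, so $|b'm|\le C_1L+3s\le CL$.

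The density of $(u,b'\mathbf{w})$ is bounded by an absolute constant. The conditional density of $b'\mathbf{w}$ is therefore at most $C/f(t)$. By (A.1) and (A.2), $s\ge cf(t)\ge ce^{-L}$. Since $b$ is arbitrary, (3.1) follows.

*Convex quadratic functions.* Let $S$ be nonnegative definite with $\|S\|_F=1$, and put
$$q(\mathbf{w})=\mathbf{w}'S\mathbf{w}-\operatorname{trace}S .$$
Then $Eq=0$, and $Eq^2\le8$ by (A.4). By (A.3),

$$(\mathrm{B}.1)\qquad P\{|q|>C_1L^2\}\le\alpha/8 .$$

Let $\bar q$ and $\tau$ be the mean and standard deviation of $q$ under $P_t$. Up to an additive constant,
$$q=2m'S(\mathbf{w}-m)+\|S^{1/2}(\mathbf{w}-m)\|^2 .$$
Apply (A.4) under the log-concave law $P_t$, and then (3.1). This gives
$$\tau\le2\|\Sigma\|^{1/2}\|m\|+\sqrt8\,\|\Sigma\|\le CL^2 .$$
Also, by Chebyshev's inequality,

$$(\mathrm{B}.2)\qquad P_t\{|q-\bar q|\le3\tau\}\ge8/9 .$$

We first bound $\bar q$ from above. The set $\{q\le C_1L^2\}$ is convex. By (B.1) and Lemma 3.1(i), it has $P_t$-probability at least $1/4$. It therefore meets the event in (B.2), and
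$$\bar q\le C_1L^2+3\tau .$$

For the lower bound, take $K=\{q\le\bar q+3\tau\}$ and $K'=\{q\le4\}$. Then $P_t(K)\ge8/9$ and $P(\mathbf{w}\in K')\ge1/2$. By convexity, $q\le(\bar q+3\tau+4)/2$ on $\frac12(K+K')$. Lemma 3.1(ii) and (A.2) give
$$P\Big\{q\le\frac{\bar q+3\tau+4}2\Big\}\ge\frac14\Big(\frac89\cdot\frac{\alpha}{\sqrt{12}}\Big)^{1/2}>\frac{\sqrt\alpha}8>\frac\alpha8 .$$
Comparison with (B.1) shows that $(\bar q+3\tau+4)/2\ge-C_1L^2$.

We have proved that
$$|\bar q|=|\operatorname{trace}\{S(\Sigma+mm'-I)\}|\le CL^2$$
for every nonnegative definite $S$ with $\|S\|_F=1$. Choose $S$ proportional to the positive part of $\Sigma+mm'-I$, and then to its negative part. This gives $\|\Sigma+mm'-I\|_F\le CL^2$. Since $\|mm'\|_F=\|m\|^2\le CL^2$, we obtain (3.2). □
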